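# An interior point filter line search method: counterexamples and a short convergence proof for an amended method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem stated by Costa and Fernandes for their three-component filter method is false: each of its three limits can fail under its assumptions. We prove its full conclusion for an amended method, by a short self-contained argument and under the same smoothness, definiteness and boundedness assumptions. The amended method has different filter margins, and it uses either exact Hessians or the barrier function as third component. It also follows explicit rules for backtracking, restoration and the barrier update.

**Keywords:** nonlinear programming, interior point method, filter method, counterexample

**PACS:** 02.60.Pn

## INTRODUCTION

Costa and Fernandes [1] combine the filter of Fletcher and Leyffer [2] with a primal-dual interior point iteration for

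$$\min_{x\in R^n} F(x)\quad\text{s.t.}\quad h(x)\ge 0, \tag{1}$$

where $F:R^n\to R$ and $h:R^n\to R^m$ are of class $C^2$. Their main result, Theorem 3, is stated without proof. **It cannot be proved as stated, because it is false.** We give counterexamples in one variable. Our positive result keeps the assumptions and conclusion of that theorem but changes the algorithm.

The closest complete analysis we know is that of Wächter and Biegler [3] for a two-component filter, which recent work still follows [4]. The local estimates below, and the use of steps proportional to the infeasibility, come from [3]. The amendments combine several known devices:

- adding feasibility to centrality [5];
- a common margin in a multidimensional filter [6];
- a margin evaluated at the trial point [7], known to make all limit points feasible in the two-component case [8];
- the barrier function as third component, as in later work of Costa and Fernandes [9].

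We also make the third margin quadratic. This removes a step needed in [3], namely the proof that filter augmentation ceases near nonstationary points. No result from these papers is used in the proofs.

## THE INTERIOR POINT FILTER LINE SEARCH METHOD

We first recall the method of [1]. Write $u=(x,w,y)$, with slacks $w>0$ and multipliers $y\ge0$. Let $W=\mathrm{diag}(w_i)$ and $e=(1,\dots,1)^T$, and let $A$ be the Jacobian of $h$. For $\mu>0$, the barrier function is $\varphi_\mu=F(x)-\mu\sum_i\log w_i$. Its stationary points on $h(x)=w$ are given by

$$\sigma\equiv\nabla F-A^Ty=0,\qquad \rho\equiv w-h(x)=0,\qquad \gamma_w\equiv\mu W^{-1}e-y=0. \tag{2}$$

The direction $\Delta_k=(\Delta x,\Delta w,\Delta y)$ at $u_k$ solves

$$B_k\Delta x-A^T\Delta y=-\sigma,\qquad \Delta w-A\Delta x=-\rho,\qquad \mu W^{-2}\Delta w+\Delta y=\gamma_w, \tag{3}$$

where $B_k$ is a BFGS approximation of $H=\nabla^2F-\sum_i y_i\nabla^2h_i$. Progress is measured by

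$$\theta_{feas}=\|\rho\|_2,\qquad \theta_c=\|\gamma_w\|_2,\qquad \theta_{op}=\tfrac12\|\sigma\|_2^2 .$$

The filter has components $(\theta_{feas},\theta_c,\psi)$, with $\psi=\theta_{op}$ in [1]. Put $u_k(\alpha)=u_k+\alpha\Delta_k$, $\psi_k=\psi(u_k)$ and $m_k(\alpha)=\alpha\nabla\psi(u_k)^T\Delta_k$.

Let $\alpha_k^{\max}$ be the largest step, at most 1, that keeps $w$ and $y$ nonnegative. The trial steps $\alpha_{k,l}\le\alpha_k^{\max}$ decrease to zero, and the first acceptable one is $\alpha_k$. A trial point $u=u_k(\alpha)$ must not be prohibited by the filter, and it must satisfy

$$\theta_{feas}(u)\le(1-\gamma_f)\theta_{feas}(u_k)\ \text{ or }\ \theta_c(u)\le(1-\gamma_c)\theta_c(u_k)\ \text{ or }\ \psi(u)\le\psi_k-\gamma_o\theta_{feas}(u_k). \tag{4}$$

The exception is a step that meets the switching conditions

$$m_k(\alpha)<0,\qquad [-m_k(\alpha)]^{s_o}>\delta\max\{\theta_{feas}(u_k)^{s_f},\ \theta_c(u_k)^{s_c}\}. \tag{5}$$

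For such a step, (4) is replaced by the Armijo condition

$$\psi(u)\le\psi_k+\eta_o m_k(\alpha). \tag{6}$$

Here $\gamma_f,\gamma_c,\gamma_o\in(0,1)$, $\delta>0$, $s_f,s_c>1$, $s_o\ge1$ and $\eta_o\in(0,\frac12)$.

Initially the filter prohibits only triples whose components are at least given positive bounds. Unless the step is accepted through (5) and (6), $u_k$ is *stored*: from then on, triples violating all three inequalities in (4) are prohibited. If the trial step becomes too small, a restoration phase supplies a point $u_{k+1}$ that satisfies (4) and is not prohibited.

The **amended method** keeps (3), (5), (6) and the rule for when $u_k$ is stored. Write $\theta=\theta_{feas}+\theta_c$ and $\theta_k=\theta(u_k)$. Rules M1 and M2 are changes. Rules M3 and M4 settle matters that [1] does not specify.

**M1** Either $\psi=\varphi_\mu$ and the $B_k$ are arbitrary symmetric matrices (for example BFGS matrices), or $\psi=\theta_{op}$ and $B_k=H(x_k,y_k)$.

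**M2** Say that $u$ *improves on* $u_j$ if

$$\theta_{feas}(u)+\gamma_f\theta(u)\le\theta_{feas}(u_j)\ \text{ or }\ \theta_c(u)+\gamma_c\theta(u)\le\theta_c(u_j)\ \text{ or }\ \psi(u)+\gamma_o\theta(u)^2\le\psi_j. \tag{7}$$

Test (4) is replaced by the requirement that $u$ improve on $u_k$. A point *passes the filter* if it improves on every stored iterate and $\theta(u)\le\theta^{\max}\equiv\theta(u_0)+\mu$.

**M3** For fixed $\tau,\gamma_\alpha\in(0,1)$, the trial steps obey $\alpha_{k,0}\ge\tau\alpha_k^{\max}$ and $\alpha_{k,l+1}\ge\tau\alpha_{k,l}$. Restoration is called when a trial step is below $\alpha_k^{\min}=\gamma_\alpha\min\{1,\theta_k^2\}$. It may return any point with $w,y>0$ that passes the filter and improves on $u_k$.

**M4** Either $\mu$ is fixed, or it is reduced in *stages*, as is usual for barrier methods. In the second case, whenever $\theta_k+\theta_{op}(u_k)\le\mu$, the method restarts from $u_{k+1}=u_k$ with parameter $\mu_+=\mu/(1+\mu)$. The stored iterates are discarded and $\theta^{\max}$ is recomputed.

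By induction, the current iterate always passes the filter. Also, one of $\theta_{feas}(u_j)$ and $\theta_c(u_j)$ is at least $\theta_j/2$, so

$$\theta(u)\le\theta_j/4\quad\Longrightarrow\quad u\text{ improves on }u_j. \tag{8}$$

Restoration therefore has only its usual task of making $\theta$ small.

## GLOBAL CONVERGENCE TO STATIONARY POINTS

As in [1], we consider infinite runs, so (3) is taken to be solvable and restoration to succeed when called. The assumptions of [1] are the following.

**A1** *Some open set contains all segments $[u_k,u_k(\alpha_k^{\max})]$, and on it $\rho,\gamma_w,\sigma$ and their first derivatives exist, are bounded and are Lipschitz continuous.*

**A2** *$\sup_k\|B_k\|<\infty$.*

**A3** *$N_k=B_k+\mu_kA_k^TW_k^{-2}A_k$ is positive definite, uniformly in $k$, on the null space of the active constraint gradients.*

**A4** *$\sup_k\|u_k\|<\infty$.*

Theorem 3 of [1] claims that, under A1–A4, the original method satisfies

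$$\lim_{k\to\infty}\theta_{feas}(u_k)=0,\qquad \lim_{k\to\infty}\theta_c(u_k)=0,\qquad \liminf_{k\to\infty}\theta_{op}(u_k)=0, \tag{9}$$

and has a limit point that is a KKT point of (1).

The three lemmas below concern an infinite run of the *amended* method with $\mu$ fixed, under A1–A4. Since $\mu W^{-1}e=\gamma_w+y$ is bounded along the run, the slacks are bounded away from zero. Hence the triples $v_k=(\theta_{feas},\theta_c,\psi)(u_k)$ are bounded.

The first lemma depends only on this boundedness and the acceptance rules.

**Lemma 1** *$\theta_k\to0$.*

*Proof.* Let $J$ be the set of indices of stored iterates. For $k\notin J$ we have $\psi_k-\psi_{k+1}\ge-\eta_om_k(\alpha_k)>0$. If $J$ is finite, this gives $m_k(\alpha_k)\to0$, and then $\theta_k\to0$ by (5).

Let $J$ be infinite, and put $q(t)=\min\{\gamma_ft,\gamma_ct,\gamma_ot^2\}$. For $j\in J$ and $k>j$, (7) gives

$$q(\theta_k)\le\max_{i=1,2,3}(v_j-v_k)_i\le\max\{\theta_j,\ \psi_j-\psi_k\}.$$

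By the first inequality, stored iterates with $\theta\ge\varepsilon>0$ have triples at mutual distance at least $q(\varepsilon)$. There can be only finitely many, so $\theta_j\to0$ along $J$. With $\psi_*=\liminf_k\psi_k$, the second inequality gives

$$\limsup_k q(\theta_k)\le\max\{\theta_j,\ \psi_j-\psi_*\}\qquad(j\in J).$$

Since $\psi$ decreases from any index outside $J$ to the next index in $J$, the lower limit of $\psi_j$ along $J$ is also $\psi_*$. The right-hand side can therefore be made arbitrarily small. ∎

The second lemma collects the Taylor estimates at iterates with small $\theta$.

**Lemma 2** *Suppose $\theta_k+\theta_{op}(u_k)\ge\varepsilon>0$ for all $k$. There are $\bar\theta,\bar\alpha,c,M>0$ such that, whenever $\theta_k\le\bar\theta$, we have $m_k(1)\le-c$ and $\alpha_k^{\max}\ge\bar\alpha$, and every $\alpha\in(0,\bar\alpha]$ satisfies (6) and*

$$\theta_{feas}(u_k(\alpha))\le(1-\alpha)\theta_{feas}(u_k)+M\alpha^2,\qquad \theta_c(u_k(\alpha))\le(1-\alpha)\theta_c(u_k)+M\alpha^2. \tag{10}$$

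*Proof.* For small $\bar\theta$, the components of $h(x_k)=w_k-\rho$ and $y_k=\mu W_k^{-1}e-\gamma_w$ exceed a positive constant. No constraint is then active, so A3 holds on all of $R^n$. With A2, this bounds $N_k$ and $N_k^{-1}$. Elimination in (3) gives

$$N_k\Delta x=-\sigma+A^T(\gamma_w+\mu W^{-2}\rho),$$

so $\Delta x=-N_k^{-1}\sigma+O(\theta_k)$ and $\Delta_k$ is bounded. Choose $\bar\alpha\le1$ so that steps up to $\bar\alpha$ reduce no component of $w_k$ or $y_k$ by more than half.

If $\psi=\theta_{op}$, then $B_k=H$ and (3) gives $m_k(1)=-\|\sigma\|^2$. If $\psi=\varphi_\mu$, then

$$m_k(1)=(\sigma-A^T\gamma_w)^T\Delta x+\mu e^TW^{-1}\rho=-\sigma^TN_k^{-1}\sigma+O(\theta_k).$$

Since $\|\sigma\|^2\ge2(\varepsilon-\bar\theta)$, in both cases $m_k(1)\le-c<0$ once $\bar\theta$ is small.

By (3), the derivatives of $\rho$ and $\gamma_w$ along $\Delta_k$ are $-\rho$ and $-\gamma_w$. Taylor's formula and A1 give (10). Likewise $\psi(u_k(\alpha))\le\psi_k+m_k(\alpha)+M\alpha^2$. For $\theta_{op}$ this follows from A1, and for $\varphi_\mu$ it holds because the segments lie in a compact subset of $\{w>0\}$. Reducing $\bar\alpha$ to at most $(1-\eta_o)c/M$ gives (6). ∎

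The third lemma shows that the hypothesis of Lemma 2 cannot hold in an infinite run.

**Lemma 3** *$\inf_k\,[\theta_k+\theta_{op}(u_k)]=0$.*

*Proof.* Suppose not, and put $b=\eta_oc$. By Lemmas 1 and 2, for large $k$ and $\alpha\le\bar\alpha$,

$$\theta(u_k(\alpha))\le(1-\alpha)\theta_k+2M\alpha^2,\qquad \psi(u_k(\alpha))\le\psi_k-b\alpha. \tag{11}$$

Such a step satisfies (6), so it is acceptable if $u_k(\alpha)$ passes the filter and improves on $u_k$. By M3, backtracking cannot skip an interval $[\tau t,t]$ with $0<t\le\bar\alpha$. Thus, if all steps in that interval are acceptable and $\tau t\ge\alpha_k^{\min}$, the line search succeeds with $\alpha_k\ge\tau t$. We use this twice.

*Step 1: $\psi_k$ eventually decreases, and $\alpha_k\to0$.* Restoration is never called when $\theta_k=0$. For large $k$ with $\theta_k>0$, take $t=\min\{\gamma_f,\gamma_c\}\theta_k/(3M)$, and let $u=u_k(\alpha)$ with $\alpha\in[\tau t,t]$. By (10) and (11), $\theta(u)\le\theta_k$ and

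$$\theta_{feas}(u)+\gamma_f\theta(u)\le\theta_{feas}(u_k)+\gamma_f\theta_k-\alpha(\gamma_f\theta_k-3M\alpha)\le\theta_{feas}(u_k)+\gamma_f\theta_k .$$

The same holds for $\theta_c$ with $\gamma_c$, and $\psi(u)\le\psi_k$. So no left-hand side in (7) is larger at $u$ than at $u_k$, and $u$ passes the filter because $u_k$ does.

Since $t$ is a fixed multiple of $\theta_k\to0$, eventually $\tau t\ge\alpha_k^{\min}$ and $b\tau t\ge\gamma_o\theta_k^2$. The latter inequality and (11) show that $u$ improves on $u_k$. Hence restoration eventually stops.

For large $k$ the accepted step satisfies (6): by Lemma 2 if $\alpha_k\le\bar\alpha$, and otherwise because $-m_k(\alpha_k)\ge c\bar\alpha$ and $\theta_k\to0$ force (5). So $\psi_{k+1}\le\psi_k-b\alpha_k$ for all $k\ge K$, say. As $\psi_k$ is bounded, $\alpha_k\to0$.

*Step 2: $\alpha_k$ stays away from zero.* Every stored iterate has $\theta_j>0$, because if $\theta_j=0$ there is no restoration and, by Lemma 2, every step satisfies (5). We can therefore fix $t\in(0,\bar\alpha]$ with

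$$9M^2t^4\le b\tau t,\qquad 3Mt^2\le\theta^{\max},\qquad 3Mt^2\le\theta_j/4\ \text{ for all stored }u_j\text{ with }j<K.$$

Let $k\ge K$ be so large that $\theta_k\le Mt^2$ and $\alpha_k^{\min}\le\tau t$. Let $u=u_k(\alpha)$ with $\alpha\in[\tau t,t]$. Then $\theta(u)\le3Mt^2\le\theta^{\max}$, and by (8) $u$ improves on the iterates stored before $K$. It also improves on every $u_j$ with $K\le j\le k$, because

$$\psi(u)+\gamma_o\theta(u)^2\le\psi_k-b\tau t+9M^2t^4\le\psi_k\le\psi_j .$$

Hence $\alpha_k\ge\tau t$ for all large $k$, contradicting Step 1. ∎

We can now recover the conclusion claimed in [1].

**Theorem 1** *Consider an infinite run of the amended method M1–M4 that satisfies A1–A4. The set and constants in A1–A3 may depend on $\mu$.*

*(i) If $\mu$ is fixed and no iterate solves (2), then (9) holds and some limit point solves (2).*

*(ii) If $\mu$ is reduced as in M4, then (9) holds, with $\theta_c$ evaluated at the current $\mu$, and some limit point is a KKT point of (1).*

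*Proof.* (i) Lemma 1 gives the first two limits. The sequence in Lemma 3 is positive with infimum zero, so a subsequence tends to zero. This gives the third limit. By A4 and the lower bound on the slacks, that subsequence has a limit point solving (2).

(ii) By Lemma 3, every stage ends. Each update adds 1 to $1/\mu$, so $\mu\to0$. At the last iterate of a stage, $\theta+\theta_{op}\le\mu$. Along these iterates, $\sigma$, $\rho$ and $Wy=\mu e-W\gamma_w$ tend to zero. This gives the third limit and, by A4, a limit point with

$$\nabla F=A^Ty,\qquad h(x)=w\ge0,\qquad y\ge0,\qquad Wy=0 .$$

An update subtracts $(\mu-\mu_+)W^{-1}e=\mu_+(\gamma_w+y)$ from $\gamma_w$. The next stage therefore has $\theta^{\max}\le\mu(2+\mu+\|y\|)$, which tends to zero. Since $\theta_k\le\theta^{\max}$ throughout a stage, the first two limits follow. ∎

## COUNTEREXAMPLES

We return to the original method, with the constants used in [1]. In particular, $\delta=1$, $s_f=s_c=1.1$ and $s_o=2.3$.

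**Theorem 2** *The original method has runs that satisfy A1–A4, never call restoration, and behave as follows.*

*(i) With BFGS matrices and any bounded positive sequence $\mu_k$, $\theta_{op}(u_k)\ge2$ for all $k$, and no limit point is a KKT point.*

*(ii) With exact Hessians and fixed $\mu$, $\theta_{feas}(u_k)=4$ for all $k$.*

*(iii) With exact Hessians and fixed $\mu$, $\theta_c(u_k)\ge0.02$ for all $k$.*

*Proof.* Every prohibited triple has $\theta_{feas}>0$ and $\theta_c>0$. So a trial point at which either measure vanishes is not prohibited, and it satisfies (4). It is accepted whenever (5) fails. In each example this applies to the first trial step, $\alpha_{k,0}=\alpha_k^{\max}=1$.

In all three examples $n=m=1$ and the data are smooth. The iterates lie in a bounded box with $w\ge1$, and $B_k$ takes at most two values, all positive. Hence A1–A4 hold.

(i) We use a four-cycle of the secant method; such cycles are known [10]. Let $a=2+\sqrt5$, so that $a^2=4a+1$, and let $h\equiv1$. Choose a smooth even $F$ whose second derivative is nonnegative and vanishes exactly at $\pm1$ and $\pm a$, with $\int_0^1F''=2$ and $\int_1^aF''=a-3$. Then $F$ is strictly convex, the only KKT point has $x=0$, and

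$$F'(1)=2,\qquad F'(a)=a-1 .$$

Start from $u_0=(a,1,1)$ and $B_0=1$. Since $A=0$ and $\rho=0$, a full step gives

$$x_{k+1}=x_k-F'(x_k)/B_k,\qquad w_{k+1}=1,\qquad y_{k+1}=\mu_k>0 .$$

In one variable, the BFGS update is $B_{k+1}=(F'(x_{k+1})-F'(x_k))/(x_{k+1}-x_k)$. Thus

$$x_1=1,\qquad B_1=\frac{a-3}{a-1}=\frac2{a+1},\qquad x_2=-a,\qquad B_2=1 .$$

By symmetry, $x_k$ cycles through $a,1,-a,-1$. Each step is accepted, since $\theta_{feas}=0$ throughout and $m_k(1)=F'(x_k)F''(x_k)\Delta x=0$. Finally, $\theta_{op}(u_k)=\frac12F'(x_k)^2\ge2$.

(ii) We use the textbook Newton cycle of $5x-x^3$. Let

$$\mu=1,\qquad h=1+5x-x^3,\qquad F=h+(10x^2-x^4)/16 .$$

At $u=(x,1,1)$ with $x=\pm1$, we have $A=2$, $H=\frac12$, $\sigma=x$, $\rho=-4x$ and $\gamma_w=0$. So (3) gives $\Delta=(-2x,0,0)$, and the full step exchanges the two points. It is accepted, because $\theta_c=0$ at both, while $m_k(1)=-1$ and $\theta_{feas}=4$ violate (5).

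(iii) Let $\epsilon=0.01$, $\mu=36\epsilon$ and $h=x$. Let $F$ be a polynomial with $F'(2)=8\epsilon$, $F'(3)=17\epsilon$ and $F''(2)=F''(3)=\epsilon$. Then (2) and (3) give

| $u$ | $\sigma$ | $\rho$ | $\gamma_w$ | $\Delta$ |
|---|---|---|---|---|
| $(2,2,16\epsilon)$ | $-8\epsilon$ | $0$ | $2\epsilon$ | $(1,1,-7\epsilon)$ |
| $(3,3,9\epsilon)$ | $8\epsilon$ | $0$ | $3\epsilon$ | $(-1,-1,7\epsilon)$ |

The full step again exchanges the two points, and $\theta_{feas}=0$ at both. Condition (5) fails because $m_k(1)=-0.0064$ and $0.0064^{2.3}<0.02^{1.1}$. ∎

Example (i) refutes Theorem 3 of [1] for the quasi-Newton method described there, whether $\mu$ is fixed or tends to zero. It also refutes Lemma 2 of [1], which claims uniform descent for $\theta_{op}$. The failure does not depend on allowing equality in (4). With $\mu_k=10^{-k-1}$, the measure $\theta_c$ falls tenfold at every iteration and the second test holds strictly.

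Neither M1 nor M2 suffices alone. With $\mu=1$, example (i) has $\theta\equiv0$, so it also cycles under (7). Examples (ii) and (iii) already satisfy M1.

## CONCLUSIONS

The theorem of [1] fails for two independent reasons. A quasi-Newton direction need not reduce $\theta_{op}$, and one vanishing component disables the filter. For the amended method M1–M4, assumptions A1–A4 give the three limits and, when $\mu$ is reduced, a KKT limit point. The proof needs one compactness argument, one Taylor estimate and two choices of step length. We have not tested the amended method numerically.
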